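# SECOND ORDER EXTREMALITY CONDITIONS FOR NONDIFFERENTIABLE PROBLEMS AND THE BANACH SPACES IN WHICH THEY HOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the real Banach spaces in which nondifferentiable, nonconvex extremum problems obey an approximate Euler-Lagrange equation together with an approximate Legendre inequality, with multipliers and quadratic forms that do not depend on the direction. Three such conditions are considered: an extremal principle for closed sets, a sum rule, and a multiplier rule for Lipschitz programs with finitely many constraints. Each is equivalent to Alexandrov's theorem, in the sense that continuous convex functions have second order Fréchet expansions on dense sets. All of them hold if and only if the space has an equivalent norm that is smooth of power type 2 and no equivalent norm that is asymptotically rough of the same order. Separability is not assumed.

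**Key words and phrases:**

- Second order extremal principle
- Multiplier rules for Lipschitz programs
- Subjets
- Alexandrov's theorem
- Rough norms

## Table of contents

1. Introduction
2. The general extremality conditions
3. Some auxiliary results
4. Rough norms and flat spaces
5. Construction of subjets
6. The sum rule and the extremal principle
7. The mathematical programming problem
8. Second order differentiability of convex functions
9. The converse implications
10. Examples
11. Summary of the conditions
12. References

## 1. Introduction

This paper is concerned with second order necessary conditions in infinite dimensions when the data are neither differentiable nor convex. The model problem is

$$
\begin{aligned}
\text{minimize}\quad & g_0(x)\\
\text{subject to}\quad & g_i(x)\le 0\ \ (1\le i\le p),\qquad g_i(x)=0\ \ (p<i\le n),\qquad x\in X .
\end{aligned}\tag{MP}
$$

Here $X\ne\{0\}$ is a real Banach space and the $g_i$ are locally Lipschitz. A local minimizer is called **optimal**. Along with (MP) we treat the minimization of a sum of functions, and systems of closed sets that can be pulled apart by small translations.

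BEN-TAL and ZOWE [2] derive second order conditions from one general principle, consisting of an Euler-Lagrange equation and a Legendre inequality. They assume that the second order approximating sets are nonempty and convex, and their multipliers vary with the direction. We ask in which spaces there is a principle free of both restrictions. As is usual for nondifferentiable data, it will be stated at points near the optimal one and up to an arbitrarily small error.

At first order the answer is known. By FABIAN [10] and MORDUKHOVICH-SHAO [17], the sum rule and the extremal principle hold exactly in the Asplund spaces. These are the spaces on which continuous convex functions are densely Fréchet differentiable. They are also the spaces that have no rough norm in the sense of LEACH-WHITFIELD [14]; see [8].

At second order, the sum rule in finite dimensions is due to CRANDALL-ISHII [4] and DEVILLE-EL HADDAD [7]; see also IOFFE-PENOT [12]. It fails in Hilbert space [7], where LIONS [16] and CRANDALL-KOCAN-ŚWIĘCH [6] give a substitute involving finite dimensional projections. Approximate second order multiplier rules for smooth finite dimensional programs are studied by ANDREANI et al. [1].

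The extension of Alexandrov's theorem to Banach spaces was raised by BORWEIN-NOLL [3]. WANG [21] has recently characterized, through smoothness of power type 2, the separable spaces in which it holds in the *Gâteaux* sense. He also proved the *Fréchet* version in $\ell_p$ for $2<p<\infty$. The Fréchet version fails in $\ell_2$.

We prove that the second order extremal principle, sum rule and multiplier rule hold in exactly the same spaces as the Fréchet version of Alexandrov's theorem. We also identify these spaces among all Banach spaces.

## 2. The general extremality conditions

Balls $B(x,r)$ are closed. A *form* is a continuous quadratic form $q$, normed by $\|q\|=\sup_{\|h\|\le1}|q(h)|$. Let $u:X\to\mathbb R\cup\{+\infty\}$ be finite at $x$. A pair $(l,q)$, with $l\in X^*$ and $q$ a form, is a **subjet** of $u$ at $x$ if

$$u(x+h)\ge u(x)+l(h)+q(h)-o(\|h\|^2)\qquad(h\to0).\tag{2.1}$$

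The set of subjets is denoted by $J^-u(x)$. If $u(x+h)=u(x)+l(h)+q(h)+o(\|h\|^2)$, we say that $u$ has a **second order expansion** at $x$. A **second order normal** to a set $S$ at $x\in S$ is a subjet of the indicator function of $S$. This means

$$l(h)+q(h)\le o(\|h\|^2)\qquad\text{for }x+h\in S.$$

Closed sets $S_1,\dots,S_n$ are **extremal** at a common point $\bar x$ if, for some $r>0$, there are arbitrarily small $a_i\in X$ with

$$(S_1-a_1)\cap\dots\cap(S_n-a_n)\cap B(\bar x,r)=\emptyset .$$

Our conditions on pairs $(l_i,q_i)$ are the approximate **Euler-Lagrange equation**

$$\Big\|\sum_i l_i\Big\|\le\varepsilon\tag{2.2}$$

and the approximate **Legendre inequality**

$$\sum_i q_i(d)\ge-\varepsilon\|d\|^2 .\tag{2.3}$$

Two properties of norms are needed. A norm is **2-smooth** if $N=\|\cdot\|^2$ is Fréchet differentiable and, for some $L\ge1$,

$$N(x+h)\le N(x)+N'(x)h+L\|h\|^2\qquad\text{for all }x,h.\tag{2.4}$$

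This is the same as having a modulus of smoothness of power type 2. Let $\operatorname{cof}X$ be the family of closed subspaces of finite codimension. We call a norm $|||\cdot|||$ **2-rough** if there is $c>0$ with the following property: whenever $|||x|||=1$, $0<t\le1$ and $Y\in\operatorname{cof}X$, there is $h\in Y$ with

$$|||h|||\le t,\qquad |||x+h|||\ge1+ct^2.\tag{2.5}$$

The norm of $\ell_2$ has both properties. No finite dimensional norm is 2-rough.

**Theorem 2.1** *For a real Banach space $X\neq\{0\}$ the following statements are equivalent.*

**(A)** *(Extremal principle.) If closed sets $S_1,\dots,S_n$ are extremal at $\bar x$ and $\varepsilon>0$, then there are $x_i\in S_i\cap B(\bar x,\varepsilon)$ and second order normals $(l_i,q_i)$ to $S_i$ at $x_i$ such that $\sum\|l_i\|=1$, (2.2) holds, and (2.3) holds for all $d\in X$.*

**(B)** *(Sum rule.) Let $u_1$ be lower semicontinuous and finite at $\bar x$, let $u_2,\dots,u_n$ be Lipschitz near $\bar x$, and let $\sum u_i$ have a local minimum at $\bar x$. For every $\varepsilon>0$ there are $x_i\in B(\bar x,\varepsilon)$ with $|u_i(x_i)-u_i(\bar x)|\le\varepsilon$ and $(l_i,q_i)\in J^-u_i(x_i)$ such that (2.2) holds, and (2.3) holds for all $d\in X$.*

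**(C)** *(Multiplier rule.) Let $\bar x$ be optimal for a problem (MP) and let $\varepsilon>0$. Then there are real numbers $y_0,\dots,y_n$ with*

$$\sum|y_i|=1,\qquad y_0,\dots,y_p\ge0,\qquad y_ig_i(\bar x)=0\quad(i\ge1),$$

*points $x_i\in B(\bar x,\varepsilon)$ and $(l_i,q_i)\in J^-(y_ig_i)(x_i)$ such that (2.2) holds, and (2.3) holds for all $d$ with $l_0(d)=\dots=l_n(d)=0$.*

**(D)** *(Alexandrov's theorem.) Every continuous convex function on an open convex subset of $X$ has a second order expansion at a dense set of points.*

**(D′)** *Every continuous convex function on $X$ has a second order expansion at some point.*

**(E)** *$X$ has an equivalent 2-smooth norm and has no equivalent 2-rough norm.*

Sections 3 to 8 show that (E) implies the other statements. The converse is proved in Section 9, and Section 10 tests (E) in concrete spaces.

**Remark 1.** In (A), let $V_i(x_i,d)$ be the set of $z$ for which some curve $x_i+td+t^2z+o(t^2)$, $t>0$, lies in $S_i$. If $l_i(d)=0$, then $l_i(z)\le-q_i(d)$ on this set. Hence (2.3) gives

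$$\sum_i\sup\{l_i(z):z\in V_i(x_i,d)\}\le\varepsilon\|d\|^2$$

for every $d$ annihilated by all the $l_i$. This is an approximate form of the Legendre inequality of [2, Theorem 2.1], with one choice of multipliers and no assumption on the sets $V_i$.

**Remark 2.** The passage to nearby points cannot be avoided. On the real line, $|x|^{3/2}$ and $-|x|^{3/2}$ have a constant sum, but the second function has no subjet at $0$.

## 3. Some auxiliary results

All the statements of Theorem 2.1 are invariant under equivalent renorming. In Sections 3 to 8 we assume that the norm satisfies (2.4). Then $X$ is reflexive, $N'$ is continuous and $\|N'(x)\|=2\|x\|$. Inequality (2.4) passes, with the same $L$, to subspaces, to quotients, and to $X^n$ with $N(x)=\sum N(x_i)$. It also implies

$$(1-s)N(a)+sN(b)\le N\big((1-s)a+sb\big)+Ls\|a-b\|^2\qquad(0\le s\le1).\tag{3.1}$$

Minima will be obtained from the variational principle of STEGALL [20]; see [18, Section 5].

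**Lemma 3.1** *Let $u$ be a lower semicontinuous function on a reflexive space, bounded below and finite exactly on a nonempty bounded set. Then there are continuous linear functionals $v$ of arbitrarily small norm such that $u+v$ attains its minimum.*

Because the domain is bounded, the value of $u$ at such a minimizer can be made as close to $\inf u$ as we wish.

We also need the known finite dimensional sum rule [4], [7]. Its proof is short, so we include it.

**Lemma 3.2** *Let $m_1,\dots,m_n$ be Lipschitz functions on a finite dimensional normed space whose sum is minimal at $\bar\xi$. For every $\delta>0$ there are $\xi_i\in B(\bar\xi,\delta)$ and $(l_i,q_i)\in J^-m_i(\xi_i)$ with $\|\sum l_i\|<\delta$ and $\|\sum q_i\|<\delta$.*

**Proof:** We may use a Euclidean norm $|\cdot|$. The functions

$$m_i^\lambda(\xi)=\min_\zeta\{m_i(\zeta)+|\xi-\zeta|^2/\lambda\}$$

are semiconcave and converge uniformly to $m_i$ as $\lambda\downarrow0$. The minimizers satisfy $|\zeta-\xi|=O(\lambda)$. Fix a small $\kappa>0$. For small $\lambda$, the function $\sum m_i^\lambda+\kappa|\cdot-\bar\xi|^2$ has a minimizer $\xi_\lambda$ near $\bar\xi$. Adding $\kappa|\cdot-\xi_\lambda|^2$ makes this minimum strict.

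Apply Jensen's lemma and Alexandrov's theorem [5, Lemma A.3 and Theorem A.2]. After a small linear perturbation, there is a local minimizer near $\xi_\lambda$ at which each $m_i^\lambda$ has an expansion $(l_i,q_i)$. Thus $\sum l_i$ is small and the form $\sum q_i+2\kappa|\cdot|^2$ is nonnegative. Each $(l_i,q_i)$ is a subjet of $m_i$ at a corresponding minimizer $\zeta$. Subtracting the nonnegative form from $q_1$ preserves this, and gives $\sum q_i=-2\kappa|\cdot|^2$. qed

## 4. Rough norms and flat spaces

We call $X$ **flat** if the following holds for every $u:X\to\mathbb R$ that is Lipschitz on bounded sets. For all $r,\gamma>0$ there are $z\in B(0,r)$, $t\in(0,r]$ and $Y\in\operatorname{cof}X$ with

$$u(z+h)\ge u(z)-\gamma t^2\qquad\text{for }h\in Y,\ \|h\|\le t.\tag{4.1}$$

This is related to the asymptotic smoothness used in [13], but it asks for only one point and one scale.

Condition (E) speaks only of norms, whereas flatness concerns nonconvex functions. The following notions connect the two. A **walk** is a family $(x_\beta)_{\beta\le\alpha}$ in $X$, where $\alpha$ is a countable ordinal, which starts at $x_0=0$, is norm continuous at limit ordinals, and has finite **cost**

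$$c=\sum_{\beta<\alpha}\|x_{\beta+1}-x_\beta\|^2 .$$

A **rule** assigns to every walk a pair $(Y,\tau)$ with $Y\in\operatorname{cof}X$ and $\tau>0$. A walk **obeys** the rule if each step $x_{\beta+1}-x_\beta$ lies in $Y\cap B(0,\tau)$, where $(Y,\tau)$ is assigned to $(x_\nu)_{\nu\le\beta}$. Any two rules have a common refinement: intersect the subspaces and take the smaller radius.

**Proposition 4.1** *For a space satisfying (2.4) the following are equivalent.*

*(i) No equivalent norm is 2-rough.*

*(ii) For every $\lambda>0$ there is a rule such that every walk obeying it satisfies $\|x_\alpha\|\le\lambda(1+c)$.*

*(iii) $X^n$ is flat for every $n$.*

**Proof:** (i) ⇒ (ii). Suppose (ii) fails for some $\lambda$. For a rule $\Gamma$ put

$$F_\Gamma(z)=\sup\{\|z+x_\alpha\|-\lambda c:\ \text{walks obeying }\Gamma\},\qquad F=\inf_\Gamma F_\Gamma .$$

Then $F(0)\ge\lambda$. If every step $x_{\beta+1}-x_\beta$ lies in $\ker N'(x_\beta)$, then (2.4) and transfinite induction give

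$$N(x_\alpha)\le Lc.\tag{4.2}$$

Hence $F$ is finite. It is 1-Lipschitz, and it is even because rules can be reflected. It is convex because the convex functions $F_\Gamma$ form a family directed downwards. In particular $F\ge F(0)\ge\lambda$.

Let $Y\in\operatorname{cof}X$, $t>0$ and $\|z\|+t\le\lambda/2$. We claim that

$$S:=\sup\{F(z+h):h\in Y,\ \|h\|\le t\}\ \ge\ F(z)+\frac{\lambda t^2}{2L}.\tag{4.3}$$

Put $s=t^2/(2L)$ and fix $\eta>0$. For each $h$ choose a rule $\Gamma_h$ with $F_{\Gamma_h}(z+h)\le F(z+h)+\eta$. Define a rule $\Gamma$ as follows.

- To a walk of cost less than $s$, assign $(Y\cap\ker N'(x_\alpha),\sqrt s)$.
- For any other walk, let $\beta$ be the first ordinal at which the accumulated cost is at least $s$, and put $h=x_\beta$. Assign what $\Gamma_h$ assigns to the remaining walk $(x_{\beta+\nu}-h)_\nu$.

Consider a walk obeying $\Gamma$. If its cost is less than $s$, then $\|z+x_\alpha\|\le\lambda/2$ by (4.2). Otherwise its cost up to $\beta$ lies in $[s,2s]$, so $h\in Y$ and $\|h\|\le t$. Thus

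$$\lambda\le F(z)\le F_\Gamma(z)\le\max\{\lambda/2,\ S+\eta-\lambda s\},$$

which proves (4.3).

The function $G=F-F(0)+\|\cdot\|$ is even, convex and 2-Lipschitz, and $\|z\|\le G(z)\le2\|z\|$. Put $\rho=\lambda/4$ and let $|||\cdot|||$ be the norm with unit ball $\{G\le\rho\}$. Then $\|z\|\le\rho|||z|||\le2\|z\|$.

Let $|||z|||=1$, $0<t\le\rho/2$ and $Y\in\operatorname{cof}X$. Apply (4.3) to $Y\cap\ker N'(z)$, on which $\|z+h\|\ge\|z\|$. We obtain $h\in Y$ with $\|h\|\le t$ and $G(z+h)\ge\rho+\lambda t^2/(4L)$. With $\mu=|||z+h|||>1$,

$$\frac{\lambda t^2}{4L}\le G(z+h)-G\big((z+h)/\mu\big)\le2\rho(\mu-1).$$

So $\mu\ge1+t^2/(2L)$, while $|||h|||\le2t/\rho$. The new norm is therefore 2-rough.

(ii) ⇒ (iii). Applying a rule to each coordinate shows that (ii) passes to $X^n$. It thus suffices to prove that $X$ is flat. Suppose (4.1) cannot be achieved for some $u,r,\gamma$. Let $M$ be a Lipschitz constant of $u$ on $B(0,2r)$. Take the rule given by (ii) for a $\lambda$ with $\lambda(1+2Mr/\gamma)\le r$.

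For all countable ordinals $\beta$ we construct $x_\beta\in B(0,r)$ and $t_\beta>0$. The resulting walks will obey the rule, and with $s_\beta=\sum_{\nu<\beta}t_\nu^2$ we shall have

$$\|x_{\beta+1}-x_\beta\|\le t_\beta,\qquad u(x_\beta)\le u(0)-\gamma s_\beta,\qquad N(x_\beta-x_\nu)\le(L+1)(s_\beta-s_\nu)\quad(\nu\le\beta).\tag{4.4}$$

Suppose the walk is defined up to $\beta$. Let $(Y,\tau)$ be the pair assigned to it and put $t_\beta=\min(\tau,r)$. The set $\{N'(x_\beta-x_\nu):\nu\le\beta\}$ is norm compact, being a continuous image of $[0,\beta]$. After shrinking $Y$ within $\operatorname{cof}X$, all these functionals have norm at most $t_\beta$ on $Y$.

Since (4.1) fails, there is $h\in Y$ with $\|h\|\le t_\beta$ and $u(x_\beta+h)<u(x_\beta)-\gamma t_\beta^2$. Put $x_{\beta+1}=x_\beta+h$. Then (4.4) persists by (2.4). Moreover $x_{\beta+1}\in B(0,2r)$, so $s_{\beta+1}\le2Mr/\gamma$, and (ii) gives $\|x_{\beta+1}\|\le r$.

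At a limit ordinal, the last inequality in (4.4) shows that the earlier points converge, and we take their limit. The construction produces a strictly increasing family of real numbers $s_\beta$ indexed by all countable ordinals. This is impossible.

(iii) ⇒ (i). If $|||\cdot|||$ is 2-rough and $|||x|||=1$, then $u=-|||x+\cdot|||$ violates flatness for small $r$ and $\gamma$. qed

## 5. Construction of subjets

In Sections 5 to 8 we assume (E), so all the spaces $X^n$ are flat. Let $u:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous. We call $(x,l,q)$ an **$(\varepsilon,r)$-support** of $u$ if $u(x)<\infty$ and

$$u(x+h)\ge u(x)+l(h)+q(h)-\varepsilon\|h\|^2\qquad\text{for }\|h\|\le r.$$

The error term cannot simply be absorbed into $q$. Unless $X$ is isomorphic to a Hilbert space, no form dominates $\|\cdot\|^2$. We shall remove the error by halving it repeatedly.

We say that $(\tilde x,\tilde l)$ is **$\delta$-close** to $(x,l)$ if $\|\tilde x-x\|$, $|u(\tilde x)-u(x)|$ and $\|\tilde l-l\|$ are all less than $\delta$.

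**Lemma 5.1** *There is a constant $C_0$, depending only on $L$, with the following property. Let $(x,l,q)$ be an $(\varepsilon,r)$-support of $u$ and let $\delta>0$. Then there are a $\delta$-close pair $(\tilde x,\tilde l)$, a form $\tilde q$ with $\|\tilde q-q\|\le C_0\varepsilon$, and $\tilde r>0$ such that*

*(i) $(\tilde x,\tilde l,q)$ is a $(C_0\varepsilon,r/2)$-support;*

*(ii) $(\tilde x,\tilde l,\tilde q)$ is an $(\varepsilon/2,\tilde r)$-support.*

**Proof:** Put $w(y)=\varepsilon^{-1}[u(x+y)-u(x)-l(y)-q(y)]$ on $B(0,r)$, and $w=+\infty$ elsewhere. Then $w(0)=0$ and $w\ge-N$. It suffices to treat the $(1,r)$-support $(0,0,0)$ of $w$. Define

$$W(z)=\inf_y\{w(y)+4N(z-y)\},\qquad V(z)=\inf_y\{W(y)+4N(z-y)\}.$$

The triangle inequality gives $-\frac43N\le W\le4N$ and $-2N\le V\le4N$. Both expressions in braces are at least $\frac23N(y)-4N(z)$. So approximate minimizers are bounded when $z$ is bounded, and small when $z$ and the tolerance are small. In particular, $W$ and $V$ are Lipschitz on bounded sets. Also, $W$ satisfies (3.1) with $4L$ in place of $L$. Set

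$$\kappa=\frac1{4L},\qquad\gamma=\frac\kappa{32},\qquad s=\frac{\kappa}{2048L},\qquad K=\frac{12L}{s}.$$

By flatness there are arbitrarily small $z_1$ and $t>0$, and $Y\in\operatorname{cof}X$, such that $V(z_1+h)\ge V(z_1)-\gamma t^2$ for $h\in Y$ with $\|h\|\le4t$. Choose $z_0$ with

$$W(z_0)+4N(z_1-z_0)\le V(z_1)+\gamma t^2.$$

Put $v=4N'(z_1-z_0)$, replace $Y$ by $Y\cap\ker v$, and let $\varphi(h)=W(z_0+h)-W(z_0)-v(h)$. Using $z_0+h$ as a competitor in $V(z_1+h)$ and in $V(z_1)$, we find

$$\varphi(h)\ge-2\gamma t^2\quad(h\in Y,\ \|h\|\le4t),\qquad\varphi(h)\ge-\gamma t^2-4L\|h\|^2\quad(h\in X).\tag{5.1}$$

Let $\pi:X\to X/Y$ be the quotient map. For $\|h\|\le t$ write $h=y+e$ with $y\in Y$ and $\|e\|=\|\pi h\|$. Then $h=(1-s)a+sb$, where $a=y/(1-s)$ has norm at most $4t$ and $b=e/s$. From (3.1) for $W$, and from (5.1),

$$\varphi(h)\ge-2\gamma t^2-\frac{4L}s\|e\|^2-4Ls\Big(32t^2+\frac{2\|e\|^2}{s^2}\Big)=-\frac{\kappa t^2}8-K\|\pi h\|^2 .\tag{5.2}$$

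Mollify $K\|\cdot\|^2$ on the finite dimensional space $X/Y$. This gives a smooth function $\theta$, within $\kappa t^2/8$ of $K\|\cdot\|^2$ on the ball of radius $t$, with

$$0\le\tfrac12\theta''(\xi)(\zeta,\zeta)\le KL\|\zeta\|^2.$$

Put $\psi=\theta\circ\pi+\kappa N-v$. By (5.2),

$$W(z_0+h)+\psi(h)\ge W(z_0)+\psi(0)+\kappa\|h\|^2-\tfrac38\kappa t^2\qquad(\|h\|\le t).\tag{5.3}$$

By Lemma 3.1 there are arbitrarily small $v_1,v_2\in X^*$ such that

$$w(y)+4N(z_0+h-y)+\psi(h)+v_1(y)+v_2(h)$$

has a minimizer $(\tilde y,\tilde h)$ on $X\times B(0,t)$. For small $v_1,v_2$, (5.3) forces $\|\tilde h\|<t$. Also $\tilde y$ nearly attains $W(z_0+\tilde h)$. Hence $\tilde y$, $w(\tilde y)$ and

$$\tilde l:=4N'(z_0+\tilde h-\tilde y)-v_1$$

are as small as we please.

Varying $y$ alone gives $w(\tilde y+k)\ge w(\tilde y)+\tilde l(k)-4L\|k\|^2$, which proves (i). Varying $h$ alone gives $\tilde l=-\psi'(\tilde h)-v_1-v_2$. Finally, adding the same small $k$ to both variables gives

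$$w(\tilde y+k)\ge w(\tilde y)+\tilde l(k)-\tfrac12\theta''(\pi\tilde h)(\pi k,\pi k)-(\kappa L+o(1))\|k\|^2 .$$

Since $\kappa L=1/4$, this proves (ii). We may take $C_0=KL$. qed

**Proposition 5.2** *Put $C_1=3C_0+1$. Let $(x,l,q)$ be an $(\varepsilon,r)$-support of $u$ and let $\delta>0$. Then there are a $\delta$-close pair $(\tilde x,\tilde l)$ and a form $\tilde q$ such that*

$$(\tilde l,\tilde q)\in J^-u(\tilde x),\qquad\|\tilde q-q\|\le C_1\varepsilon,$$

*and $(\tilde x,\tilde l,q)$ is a $(C_1\varepsilon,r/4)$-support.*

**Proof:** Put $\varepsilon_k=2^{-k}\varepsilon$. Starting from the given support, Lemma 5.1 yields $(\varepsilon_k,r_k)$-supports $(x_k,l_k,q_k)$ with $r_{k+1}\le r_k/2$ and $\|q_{k+1}-q_k\|\le C_0\varepsilon_k$, such that

$$(x_{k+1},l_{k+1},q_k)\ \text{ is a }(C_0\varepsilon_k,r_k/2)\text{-support}.\tag{5.4}$$

The forms converge to some $\tilde q$ with $\|\tilde q-q_k\|\le2C_0\varepsilon_k$. Choose the closeness tolerances with sum less than $\delta$. Then $x_k\to\tilde x$, $l_k\to\tilde l$, and $u(x_k)$ converges to a real number $\alpha$.

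All tolerances used after the construction of $x_{k+1}$ are chosen when $r_{k+1}$ is already known. We can therefore make $x_{k+1}$, $l_{k+1}$ and $u(x_{k+1})$ so close to their limits that $\|\tilde x-x_{k+1}\|\le r_k/4$ and that (5.4), applied to the increment $h+\tilde x-x_{k+1}$, gives

$$u(\tilde x+h)\ge\alpha+\tilde l(h)+q_k(h)-(C_0+1)\varepsilon_k\|h\|^2\qquad\text{for }\ \frac{r_{k+1}}4\le\|h\|\le\frac{r_k}4.\tag{5.5}$$

Lower semicontinuity gives $u(\tilde x)\le\alpha$. Applying (5.4) to the increment $\tilde x-x_{k+1}$ and letting $k\to\infty$ gives $u(\tilde x)\ge\alpha$. The shells in (5.5) cover $B(0,r/4)\setminus\{0\}$, and all the assertions follow. qed

## 6. The sum rule and the extremal principle

The next lemma transfers subjets from an infimal convolution to the original function.

**Lemma 6.1** *Let $Y$ be a closed subspace of $X$, possibly $\{0\}$, with quotient map $\pi$. Let $u$ be a function on $X$ as in Lemma 3.1, let $M>0$, and put*

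$$m(\xi)=\inf_x\{u(x)+M\|\xi-\pi x\|\}.$$

*If $(l,q)\in J^-m(\xi)$ and $\delta>0$, then there are $x$ and $(\tilde l,\tilde q)\in J^-u(x)$ with*

$$u(x)+M\|\xi-\pi x\|<m(\xi)+\delta,\qquad\|\tilde l-l\circ\pi\|<\delta,\qquad\|\tilde q-q\circ\pi\|<\delta.$$

**Proof:** Given a small $\kappa>0$, choose $t\in(0,\kappa)$ such that $(\xi,l,q)$ is a $(\kappa,t)$-support of $m$. For $x\in X$ and $\|\zeta\|\le t$ consider

$$u(x)+M\|\xi+\zeta-\pi x\|-l(\zeta)-q(\zeta)+2\kappa N(\zeta).$$

This function has infimum $m(\xi)$ and is at least $m(\xi)+\kappa N(\zeta)$. After a sufficiently small linear perturbation it has a minimizer $(x,\zeta)$ with $\|\zeta\|<t$ and $u(x)+M\|\xi-\pi x\|\le m(\xi)+O(\kappa)$.

Comparison with $(x+h,\zeta+\pi h)$ shows that $(x,\hat l,q\circ\pi)$ is a $(2\kappa L,r)$-support of $u$ for some $r>0$, where $\|\hat l-l\circ\pi\|=O(\kappa)$. Now apply Proposition 5.2. qed

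**Proof of (E) ⇒ (B).** We may assume $\bar x=0$ and $u_i(0)=0$.

*Reduction to Lipschitz functions.* Restrict the functions to a small ball. Extend $u_2,\dots,u_n$ to $M$-Lipschitz functions on $X$, and put $u_1=+\infty$ outside the ball. Then $\sum u_i\ge0$ everywhere. The function

$$m(z)=\inf_x\{u_1(x)+nM\|z-x\|\}$$

is Lipschitz, $m(0)=0$, and $m+\sum_{i\ge2}u_i\ge0$. Since $u_1(x)\ge-(n-1)M\|x\|$, any $x$ attaining $m(z)$ within $\delta$ satisfies $M\|x\|\le2nM\|z\|+\delta$. So $x$ and $u_1(x)$ are small when $z$ and $\delta$ are. By Lemma 6.1 we may replace $u_1$ by $m$. After enlarging $M$, all the $u_i$ are $M$-Lipschitz on $X$.

*Reduction to finite dimensions.* Fix $\eta>0$ and define a Lipschitz function on $X^n$ by

$$V(a)=\inf_z\Big\{\sum u_i(z+a_i)+\eta N(z)\Big\}.$$

Every member of $\operatorname{cof}X^n$ contains some $Y^n$ with $Y\in\operatorname{cof}X$. Flatness therefore gives arbitrarily small $a$ and $t>0$, and such a $Y$, with

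$$V(a+y)\ge V(a)-\eta t^2/4\qquad\text{for }y_i\in Y,\ \|y_i\|\le4t.\tag{6.1}$$

Choose $z$ attaining $V(a)$ within $\eta t^2/4$. Then $\eta N(z)\le2M\sum\|a_i\|+\eta t^2/4$, so $z$ is small as well. On $B(0,t)$ put

$$w_i(h)=u_i(z+a_i+h)-u_i(z+a_i)+\eta N(h),$$

and add to $w_1$ the term $\eta[N(z+h)-N(z)]$. Put $w_i=+\infty$ outside this ball.

Let $h_1,\dots,h_n\in B(0,t)$, and let $\pi:X\to X/Y$ be the quotient map. Choose $y_i\in Y$ with $\|h_i-h_1-y_i\|=\|\pi(h_i-h_1)\|$. Then $\|y_i\|\le4t$. Use $z+h_1$ as a competitor in $V(a+y)$. By (6.1), for every $\xi\in X/Y$,

$$\sum_i\big(w_i(h_i)+nM\|\xi-\pi h_i\|\big)\ge\eta\sum_iN(h_i)-\eta t^2/2.\tag{6.2}$$

Following the idea of partial convolutions in [6], [16], put

$$m_i(\xi)=\inf_h\{w_i(h)+nM\|\xi-\pi h\|\}.$$

These functions on $X/Y$ are Lipschitz and coercive, and $m_i(0)\le0$. Their sum has a minimizer $\bar\xi$, with value at most $0$. Apply Lemma 3.2 and then Lemma 6.1, with sufficiently small tolerances. We obtain points $h_i$ and subjets $(l_i,q_i)\in J^-w_i(h_i)$ such that

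$$\Big\|\sum l_i\Big\|\le\eta,\qquad\Big\|\sum q_i\Big\|\le\eta,$$

and such that the left side of (6.2) at $\bar\xi$ is less than $\eta t^2/2$. Hence $\|h_i\|<t$ for all $i$.

*Conclusion.* Remove from $w_i$ the terms containing $\eta N$. This changes $l_i$ by $O(\eta)$. By (2.4), it leaves a $(3L\eta,r)$-support of $u_i$ at $z+a_i+h_i$ with the same form $q_i$, for some $r>0$. Proposition 5.2 now gives subjets of the $u_i$ at nearby points. The sums of their linear parts and of their quadratic parts have norm $O(\eta)$, with constants depending only on $n$ and $L$. Since $\eta$ was arbitrary, (B) follows. qed

**Remark.** The proof gives (B) with the stronger conclusion $\|\sum q_i\|\le\varepsilon$.

**Proof of (E) ⇒ (A).** Let $\bar x=0$, fix a small $\eta>0$, and take $r<1$ and $a_i$ as in the definition of extremality. Put

$$d_i(x)=\operatorname{dist}\big(x+a_i,\ S_i\cap B(0,1)\big).$$

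Then $\sum d_i>0$ on $B(0,r)$ and $\sum d_i(0)\le\sum\|a_i\|$. By Lemma 3.1, for some $v$ with $\|v\|\le\eta$, the function $\sum d_i+\eta N+v$ has a minimizer $z$ on $B(0,r)$ with

$$\sum d_i(z)+\eta N(z)\le2\sum\|a_i\|.$$

For small $a_i$, the point $z$ is interior, and $z$ and the $d_i(z)$ are as small as we please.

Apply (B) at $z$ to the functions $d_i$ and $\eta N+v$. A subjet $(l,q)$ of the last function at a point of $B(0,1)$ satisfies

$$\|l\|\le3\eta,\qquad q\le L\eta N.\tag{6.3}$$

We thus get $(l_i,q_i)\in J^-d_i(z_i)$, with $z_i$ arbitrarily near $z$, such that $\|\sum l_i\|\le4\eta$ and $\sum q_i\ge-(L+1)\eta N$.

For some $j$ we have $d_j(z_j)>0$. For small $s>0$, the infimum of $d_j$ on $B(z_j,s)$ is then $d_j(z_j)-s$, so $\|l_j\|\ge1$. Lemma 6.1, applied to the indicator functions, replaces the pairs $(l_i,q_i)$ by arbitrarily close second order normals to $S_i$ at points near $0$. It remains to divide by $\sum\|l_i\|\ge1/2$. qed

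## 7. The mathematical programming problem

**Proof of (E) ⇒ (C).** Let $\bar x=0$ be optimal on $B(0,r)$, where $r<1$ is so small that the inactive inequality constraints are negative on this ball. Fix a small $\eta>0$. Add a constant to $g_0$ so that $g_0(0)=\delta>0$. Put $P_i(s)=(s^+)^3$ for $0\le i\le p$, put $P_i(s)=|s|^3$ for $i>p$, and let

$$\Theta=\Big(\sum_{i=0}^nP_i\circ g_i\Big)^{1/3}.$$

By optimality, $\Theta>0$ on $B(0,r)$, while $\Theta(0)=\delta$. For small $\delta$, Lemma 3.1 gives $v$ with $\|v\|\le\eta$ and a local minimizer $z$ of $\Theta+\eta N+v$, as near $0$ as we please. Put

$$u_i=\frac{P_i\circ g_i}{3\Theta(z)^2}.$$

Since $\Theta^3\ge\Theta(z)^3+3\Theta(z)^2(\Theta-\Theta(z))$, the point $z$ also locally minimizes $\sum u_i+\eta N+v$. By (B) and (6.3) there are $x_i$ arbitrarily near $z$ and $(l_i,q_i)\in J^-u_i(x_i)$ with

$$\Big\|\sum l_i\Big\|\le4\eta,\qquad\sum q_i\ge-(L+1)\eta N.\tag{7.1}$$

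Put $y_i=P_i'(g_i(x_i))/(3\Theta(z)^2)$. These numbers satisfy the sign and complementarity conditions. If all the $x_i$ were equal to $z$, we would have $\sum|y_i|^{3/2}=1$. So we may assume $\sum|y_i|\ge1/2$.

If $y_i=0$, then $u_i(x_i+h)=O(\|h\|^3)$, so $l_i=0$ and $q_i\le0$. We replace $q_i$ by $0$, which preserves (7.1).

If $y_i\ne0$, then near $x_i$ we have $y_ig_i=\chi\circ u_i$, where $\chi$ is smooth and increasing and $\chi'(u_i(x_i))=1$. Hence

$$\big(l_i,\ q_i+\tfrac12\chi''(u_i(x_i))\,l_i^2\big)\in J^-(y_ig_i)(x_i).$$

The added term vanishes on $\ker l_i$. Division by $\sum|y_i|$ completes the proof. qed

## 8. Second order differentiability of convex functions

We first find a point with an upper second order approximation that cannot be lowered cheaply. A barrier then shows that this approximation is exact. WANG [21] also obtains points of second order differentiability from a minimization problem on a complete metric space, and we claim no priority for that idea. The selection below imitates the proof of EKELAND's principle [9]. The barrier is of the exponential type used in Hopf's maximum principle.

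**Lemma 8.1** *Let $q\ge0$ be a form and let $\delta>0$. There is a finite set $F\subset B(0,1)$ such that every $h\in B(0,1)$ satisfies $q(h-e)\le\delta$ for some $e\in F$.*

**Proof:** Apply (4.1) to $-q$, and add the inequalities for $h$ and $-h$. This shows that for every $\gamma>0$ there is $Y\in\operatorname{cof}X$ with $q\le\gamma N$ on $Y$. The assertion follows because $\sqrt q$ is a continuous seminorm and the unit ball of $X/Y$ is totally bounded. qed

**Proof of (E) ⇒ (D).** A continuous convex function agrees locally with a convex Lipschitz function on $X$. So let $f$ be convex and $M$-Lipschitz on $X$.

A **state** is a triple $\sigma=(x,l,q)$ with $(-l,-q)\in J^-(-f)(x)$. By convexity, $l=f'(x)$ and $q\ge0$. States occur at a dense set of points. Indeed, for large $k$, Lemma 3.1 applied to $-f+kN(\cdot-a)$ on $B(a,1)$ gives a $(kL,r)$-support of $-f$ near $a$, and Proposition 5.2 applies. Write

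$$R_\sigma(h)=f(x+h)-f(x)-l(h)\ge0,\qquad\omega_\sigma=\max(R_\sigma,q).$$

Thus $\omega_\sigma(h)=q(h)+o(\|h\|^2)$. Let $D(\tilde\sigma,\sigma)$ be the least $c\in[0,\infty]$ such that

$$\|\tilde x-x\|\le c,\qquad\|\tilde l-l\|\le c,\qquad\omega_{\tilde\sigma}\le\omega_\sigma+cN.$$

The last inequality implies $\tilde q\le q+cN$. The function $D$ is not symmetric, but it satisfies the triangle inequality.

*Step 1: Selection of a state.* Fix a state $\sigma_0$ and $\varepsilon\in(0,1)$, and put $\tau_{-1}=0$. Given $\sigma_k=(x_k,l_k,q_k)$, let $F_k$ be the set provided by Lemma 8.1 for $q_k$ and $2^{-k}$. Define a linear functional on forms by

$$\tau_k(Q)=\tau_{k-1}(Q)+\beta_k\sum_{e\in F_k}Q(e),$$

where $\beta_k>0$ and $\beta_k|F_k|(1+\|q_k\|)\le2^{-k-1}\varepsilon$. Put

$$G_k=\sup_{\tilde\sigma}\{\tau_k(q_k)-\tau_k(\tilde q)-D(\tilde\sigma,\sigma_k)\}.$$

Then $0\le G_k\le\tau_k(q_k)$. Choose a state $\sigma_{k+1}$ for which the expression in braces is at least $G_k/2$. Summation gives

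$$\sum_k\big(G_k/2+D(\sigma_{k+1},\sigma_k)\big)\le\sum_k\big(\tau_k(q_k)-\tau_{k-1}(q_k)\big)\le\varepsilon .$$

Hence $G_k\to0$ and $c_k:=\sum_{j\ge k}D(\sigma_{j+1},\sigma_j)\to0$. Also $x_k\to x$ and $l_k\to l$, with $\|x-x_0\|\le\varepsilon$.

The sequence $q_k+c_kN$ decreases, so $q_k$ converges pointwise to a form $q\ge0$. For each $h\in B(0,1)$ there is $e\in F_k$ with

$$q_j(h-e)\le2^{-k}+4c_k\qquad\text{for all }j\ge k.\tag{8.1}$$

It follows that the convergence is uniform on $B(0,1)$. Put $R(h)=f(x+h)-f(x)-l(h)$. Passing to the limit gives $\max(R,q)\le\omega_{\sigma_k}+c_kN$. Therefore $\sigma=(x,l,q)$ is a state and $D(\sigma,\sigma_k)\le c_k$.

The functionals $\tau_k$ converge in norm to some $\tau$ with $\|\tau\|\le1$. Since $G_k\to0$, we obtain

$$\tau(q)-\tau(\tilde q)\le D(\tilde\sigma,\sigma)\qquad\text{for every state }\tilde\sigma.\tag{8.2}$$

*Step 2: Exactness in the directions $e\in F_k$.* Put $U_t(y)=q(y)-t^{-2}R(ty)$. We claim that $U_t(e)\to0$ as $t\downarrow0$.

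The lower limit is nonnegative. Suppose that $U_t(e)\ge3\eta>0$ along a sequence $t\downarrow0$, and consider only such $t$. Then $e\ne0$. The convex functions $t^{-2}R(t\,\cdot)$ are uniformly bounded on $B(0,3)$ for small $t$, hence uniformly Lipschitz on $B(0,2)$. So there is $\rho\in(0,1)$ such that $U_t\ge2\eta$ on $B(e,\rho)$.

Choose $e^*\in X^*$ with $e^*(e)=1$, and put

$$w(y)=2-(e^*(y)-1)^2-8\rho^{-2}N\big(y-e^*(y)e\big).$$

Then $w\le2$, $w(0)=1$, and the set $\{w\ge0\}$ is bounded. On that set $\|y-e^*(y)e\|\le\rho/2$, and therefore

$$|w'(y)e|=2|e^*(y)-1|\ge\rho\qquad\text{if }w(y)\ge0\text{ and }y\notin B(e,\rho).\tag{8.3}$$

There is also a constant $K>0$ such that $|w(y+h)-w(y)-w'(y)h|\le K\|h\|^2$ for all $y,h$.

Fix $p>16C_1K/(\beta_k\rho^2)$, and put $b_0=\eta\exp(-2p)$ and $\theta=b_0pK/L$. Choose $r>0$ with $R\le q+\theta N$ on $B(0,r)$. On $B(0,r/t)$ consider the function

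$$U_t+\theta N-b_0\exp(pw).$$

It equals $-b_0\exp(p)$ at $0$. It is at least $-b_0$ where $w\le0$, and at least $\eta$ on $B(e,\rho)$. After a sufficiently small linear perturbation it has a minimizer $y$ with $w(y)>0$ and $y\notin B(e,\rho)$. Put

$$b=b_0\exp(pw(y))\in[b_0,\eta],\qquad\nu=w'(y),\qquad c=2bpK.$$

Minimality and the inequality $\exp(s)\ge1+s$ give

$$U_t(y+h)\ge U_t(y)+\lambda(h)-c\|h\|^2\qquad(\|y+h\|\le r/t),$$

where $\lambda\in X^*$ is bounded independently of $t$. Expanding the exponential one order further gives, for small $h$,

$$U_t(y+h)\ge U_t(y)+\lambda(h)+\tfrac12bp^2\nu(h)^2-2c\|h\|^2.$$

Now put

$$\hat x=x+ty,\qquad\hat l=l+t(q'(y)-\lambda),\qquad\hat q=q-\tfrac12bp^2\nu^2,$$

and let $\hat R(h)=f(\hat x+h)-f(\hat x)-\hat l(h)$. For small $t$, the two inequalities become

$$\hat R\le q+cN\ \text{ on }B(0,r/2),\qquad\hat R\le\hat q+2cN\ \text{ on some ball }B(0,\hat r).\tag{8.4}$$

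We also have

$$|\hat R(h)-R(h)|\le2M\|\hat x-x\|+\|\hat l-l\|\,\|h\|.\tag{8.5}$$

Both $\|\hat x-x\|$ and $\|\hat l-l\|$ are $O(t)$, whereas $c\ge2b_0pK$. Fix $t$ so small that both are less than $c$, and that the right side of (8.5) is at most $c\|h\|^2$ for $\|h\|\ge r/2$. Then $\hat R\le\omega_\sigma+cN$ everywhere.

Apply Proposition 5.2 to $-f$ and the second inequality in (8.4). It gives states $\tilde\sigma$, with $(\tilde x,\tilde l)$ arbitrarily close to $(\hat x,\hat l)$, such that

$$\|\tilde q-\hat q\|\le2C_1c,\qquad R_{\tilde\sigma}\le\hat q+2C_1cN\ \text{ on }B(0,\hat r/4).$$

By the analogue of (8.5), we can arrange that $R_{\tilde\sigma}\le\hat R+cN$ outside this ball. Since $\hat q\le q$, it follows that $D(\tilde\sigma,\sigma)\le2C_1c$. On the other hand, (8.3) gives

$$\tau(q)-\tau(\tilde q)\ge\tfrac12\beta_kbp^2\rho^2-2C_1c.$$

By (8.2), $\beta_kp\rho^2\le16C_1K$. This contradicts the choice of $p$ and proves the claim.

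*Step 3: Uniformity in the direction.* Let $0<s<1/2$. By (8.1) there is $k$ such that every $h\in B(0,1)$ satisfies $q(e-h)\le s^2$ for some $e\in F_k$. Since $R$ is convex and nonnegative,

$$R\Big(\frac{th}{1-s}\Big)\ge R(te)-sR\Big(\frac{t(e-h)}s\Big)\ge t^2\big(q(e)-s-o(1)\big).$$

The term $o(1)$ is uniform in $h$, by Step 2 and because $\sigma$ is a state. Moreover $q(e)\ge q(h)-2s\|q\|^{1/2}$. As $s$ is arbitrary, $R(h)\ge q(h)-o(\|h\|^2)$. The reverse inequality holds because $\sigma$ is a state. So $f$ has a second order expansion at $x$, and $\|x-x_0\|\le\varepsilon$. qed

## 9. The converse implications

The first lemma uses the martingale method of PISIER [19]. For separable spaces, the necessity of 2-smoothness in Alexandrov's theorem belongs to the characterization in [21].

**Lemma 9.1** *If $X$ has no equivalent 2-smooth norm, then there is a convex Lipschitz function $f$ on $X$ such that $-f$ has no subjet at any point.*

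**Proof:** For $v\in A\subset X^*$, let $\gamma_A(v)$ be the supremum of $\mathbb E\sum_k\|v_k-v_{k-1}\|^2$ over all finite dyadic martingales $(v_k)$ in $A$ with $v_0=v$. Concatenation shows that

$$\gamma_A(v)\ge\|w\|^2+\tfrac12\big(\gamma_A(v+w)+\gamma_A(v-w)\big)\qquad\text{if }v\pm w\in A.\tag{9.1}$$

If $A$ is finite, then $\gamma_A$ is finite, by comparison with a Euclidean norm on the span of $A$. If in addition $\gamma_A(v)>0$, then conditioning on the first nonzero step shows that equality holds in (9.1) for some $w\ne0$.

Let $B$ be the unit ball of $X^*$, and suppose that $\gamma_B(0)<\infty$. By symmetry and (9.1), $0\le\gamma_B\le\gamma_B(0)$. The convex function $g(x)=\sup_{v\in B}\{v(x)+\gamma_B(v)\}$ is then Lipschitz and coercive. By (9.1),

$$g(x+h)+g(x-h)-2g(x)\le\sup_w\{2w(h)-2\|w\|^2\}\le\|h\|^2/2.$$

So $g$ has a Lipschitz derivative. Composing it with a cut-off gives a nonzero function with bounded support and Lipschitz derivative. By FABIAN-WHITFIELD-ZIZLER [11] (see [8, Section V.3]), a space with such a function has an equivalent 2-smooth norm. Hence $\gamma_B(0)=\infty$.

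For each $n\geq1$ choose a finite set $A\subset B$, containing $0$, with $\gamma_A(0)>n4^n$. Put

$$f_n(x)=\max_{v\in A}\{v(x)+4^{-n}\gamma_A(v)\}.$$

If $\|x\|\le n$, a maximizing $v$ has $\gamma_A(v)>0$. Take $w\ne0$ giving equality in (9.1). Choose $h$ with $\|h\|=4^{1-n}\|w\|$ and $w(h)\ge\|w\|\|h\|/2$. Then

$$f_n(x+h)+f_n(x-h)-2f_n(x)\ge2w(h)-2\cdot4^{-n}\|w\|^2\ge4^n\|h\|^2/8.$$

The function $f=\sum2^{-n}(f_n-f_n(0))$ is convex and 1-Lipschitz. At every $x$, its second differences divided by $\|h\|^2$ are unbounded as $h\to0$. This excludes a subjet of $-f$. qed

**Proposition 9.2** *If (E) fails, there is a convex function $f$ on $X$, Lipschitz on bounded sets and with $f(0)=0$, which has one of the following properties.*

*(α) The function $-f$ has no subjet at any point.*

*(β) There is a weakly null sequence of unit vectors $e_k$ such that $f(x+te_k)-f(x)\to(t^+)^2$ for all $x\in X$ and $t\in\mathbb R$.*

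**Proof:** By Lemma 9.1 we may assume that $X$ has an equivalent 2-smooth norm. Then $X$ is reflexive and has an equivalent 2-rough norm. If the latter satisfies (α), we are done.

Otherwise its negative has a subjet $(-l,-q)$ at some point. That point is nonzero, and we may take it on the unit sphere. By convexity, $q\ge0$. Apply (2.5) to subspaces of $\ker l$ and to small $t$. We find $c'>0$ such that every $Y\in\operatorname{cof}X$ contains a unit vector $e$ with $q(e)\ge c'$.

Let $b$ be the symmetric bilinear form of $q$. Choose successively unit vectors $e_k$ with $q(e_k)\ge c'$ and $b(e_j,e_k)=0$ for $j<k$. Passing to a subsequence, we may assume that $e_k\to e$ weakly. Bessel's inequality gives $b(\cdot,e)=0$. After replacing $e_k$ by $(e_k-e)/\|e_k-e\|$, the sequence is weakly null and $b$-orthogonal, with $q(e_k)\ge c'/4$.

Put $T_kx=b(x,e_k)/q(e_k)$. Then $\sum(T_kx)^2\le4q(x)/c'$. The function

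$$f(x)=\sum_k\big((T_kx)^+\big)^2,$$

which is a copy of the standard Hilbert space counterexample, satisfies (β). qed

**End of the proof of Theorem 2.1.** Clearly (D) implies (D′). Suppose that (E) fails, and take $f$ from Proposition 9.2. In case (β), insert $h=-te_k$ in (2.1) for $f$, and $h=te_k$ in (2.1) for $-f$. Letting $k\to\infty$ and then $t\downarrow0$, we get

$$\limsup_k q(e_k)\le0\ \text{ for subjets of }f,\qquad\limsup_k q(e_k)\le-1\ \text{ for subjets of }-f,\tag{9.2}$$

at all points. In either case, (D′) fails for $f$, and (B) fails for the pair $f,-f$.

*Failure of (C).* Let $M\ge1$ be a Lipschitz constant of $f$ near $0$, and take $v\in X^*$ with $\|v\|=3M$. The point $0$ minimizes $g_0=f+v$ subject to $g_1=-g_0\le0$. Data as in (C) would satisfy

$$\|l_0-y_0v\|\le My_0,\qquad\|l_1+y_1v\|\le My_1.$$

For small $\varepsilon$, (2.2) then gives $y_0,y_1\ge1/4$. This excludes (α). In case (β), (9.2) gives $\limsup(q_0+q_1)(e_k)\le-1/4$. The distance from $e_k$ to $\ker l_0\cap\ker l_1$ tends to $0$, so (2.3) fails for $\varepsilon<1/4$.

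*Failure of (A).* Write $X=X_0\times\mathbb R$, with the norm $\|x\|+|s|$. The hyperplane $X_0$ also fails (E). Indeed, a 2-smooth norm on $X_0$ gives one on $X$, and a 2-rough norm on $X$ restricts to one on $X_0$. Take $f$ on $X_0$ as in Proposition 9.2, with Lipschitz constant $M\ge1$ near $0$. The sets

$$S_1=\{(x,s):s\ge f(x)\},\qquad S_2=\{(x,s):s\le f(x)\}$$

are extremal at the origin.

Suppose that (A) holds for a small $\varepsilon$, and write $l_i=(p_i,\alpha_i)$. Then $\|l_i\|\ge1/3$, so both base points lie on the graph of $f$. Denote them by $(x_i,f(x_i))$, and put $\Delta_i(h)=f(x_i+h)-f(x_i)$. We have

$$p_i(h)+\alpha_i\Delta_i(h)+q_i\big(h,\Delta_i(h)\big)\le o(\|h\|^2).\tag{9.3}$$

It follows that $\|p_2\|\le M|\alpha_2|$. Moving downwards in $S_2$ shows that $\alpha_2\ge0$. Hence $\alpha_2\ge1/(3M)$.

Put $\lambda=-p_2/\alpha_2$. By (9.3) and the inequality $\Delta_2(h)\ge-\Delta_2(-h)$, we have $\Delta_2(h)=\lambda(h)+O(\|h\|^2)$. We may therefore replace $q_2(h,\Delta_2(h))$ by $q_2(h,\lambda(h))$ in (9.3). This exhibits a subjet of $-f$, so (β) must hold.

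Insert $h=-te_k$ in (9.3) for $i=1$, and $h=te_k$ for $i=2$. Letting $k\to\infty$ and then $t\downarrow0$ gives

$$\limsup_k\,(q_1+q_2)(e_k,0)\le-\alpha_2\le-\frac1{3M}.$$

This contradicts (2.3) for small $\varepsilon$. qed

## 10. Examples

Condition (ii) of Proposition 4.1 passes to nonzero closed subspaces, and hence so does (E). In particular, a space satisfying (E) contains no isomorphic copy of $\ell_2$. For 2-smooth spaces with an unconditional basis, this is the only obstruction.

**Proposition 10.1** *A Banach space with an unconditional basis satisfies (E) if and only if it has an equivalent 2-smooth norm and contains no isomorphic copy of $\ell_2$.*

**Proof:** Only sufficiency remains to be shown. We regard $X$ as a sequence lattice and take products and roots coordinatewise. Since $X$ has type 2, it is 2-convex, and it can be renormed so that the convexity constant is 1 [15, Vol. II, Sections 1.d and 1.f]. Then $\|u\|_Z=\|\,|u|^{1/2}\|^2$ defines a Banach sequence space $Z$ with an unconditional basis.

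This basis is shrinking. Otherwise, by James's theorem [15, Vol. I, Section 1.c], it would have a block sequence equivalent to the basis of $\ell_1$. The square roots of the moduli of these blocks would span $\ell_2$ in $X$. Thus $Z^*$ is separable, and every continuous function on $Z$ has Fréchet supergradients at a dense set of points [10].

Suppose that $|||\cdot|||$ is an equivalent 2-rough norm on $X$. Put

$$\Phi(u)=\sup\{|||x|||^2:x^2\le|u|\}.$$

Since $\big||u|^{1/2}-|\tilde u|^{1/2}\big|\le|u-\tilde u|^{1/2}$, the function $\Phi$ is uniformly continuous on bounded subsets of $Z$.

Let $\tilde u\ne0$ be finitely supported and let $0<t^2\le\Phi(\tilde u)$. Apply (2.5), after scaling, to a maximizing $x$ and a tail subspace beyond the support of $\tilde u$. This gives $h$, supported arbitrarily far out, with $|||h|||\le t$ and

$$\Phi(\tilde u+h^2)\ge\Phi(\tilde u)+2ct^2.$$

By approximation, for every $u\ne0$ and all small $t$ there is a weakly null sequence $w_j$ in $Z$ with $\|w_j\|_Z=O(t^2)$ and $\Phi(u+w_j)\ge\Phi(u)+ct^2$. Hence $\Phi$ has no Fréchet supergradient at any $u\ne0$, a contradiction. qed

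Consequently all the statements of Theorem 2.1 hold in the following spaces and in their nonzero closed subspaces:

- $\ell_p$ and $\ell_q(\ell_p)$ for $2<p,q<\infty$, and hence the Besov spaces $B^s_{p,q}(\mathbb R^d)$, which are isomorphic to $\ell_q(\ell_p)$;
- $\ell_q$-sums of sequences of finite dimensional Euclidean spaces, for $2<q<\infty$;
- the 2-convexification of Tsirelson's space, which contains no $\ell_2$ and has an equivalent 2-smooth norm by [15, Vol. II, Theorem 1.f.1].

All the statements fail in $c_0$, in $\ell_p$ for $1\le p\le2$, in $C[0,1]$, and in every $L^p[0,1]$, $1\le p\le\infty$.

**Remark.** We do not know whether Proposition 10.1 remains true for arbitrary Banach spaces. Theorem 2.1 does not depend on this question.

## 11. Summary of the conditions

Each statement in the table, taken for all admissible data, holds in a real Banach space $X\neq\{0\}$ if and only if $X$ has an equivalent 2-smooth norm and no equivalent 2-rough norm.

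| Statement | Source | Remark |
|---|---|---|
| Extremal systems of closed sets have second order normals at nearby points, with $\sum\lVert l_i\rVert=1$, satisfying (2.2) and (2.3) | Theorem 2.1 (A) | No convexity or interior points are required |
| At a local minimum of a sum, the summands have subjets at nearby points satisfying (2.2) and (2.3) | Theorem 2.1 (B) | One summand is lower semicontinuous and the others are locally Lipschitz |
| Optimal points of (MP) have approximate Fritz John multipliers satisfying (2.2), and (2.3) on $\bigcap\ker l_i$ | Theorem 2.1 (C) | The multipliers do not depend on $d$ |
| Continuous convex functions have second order Fréchet expansions on dense sets | Theorem 2.1 (D), (D′) | It is enough that each such function on $X$ has one such point |
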